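\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\script}[1]{\mathcal{#1}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Regret of Telling the Truth in Managed Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a game manager that collects private information from self-interested players over $n$ rounds. The manager has no probability model, cannot verify reports, and cannot use money. Its regret is the largest time average gain that a player can obtain by lying, on any sample path. For resource allocation with values in a positive interval, there is a sharp threshold at order $1/\log^2 n$. With regret $C/\log^2 n$, a causal manager can emulate any truthful manager that sees finitely many rounds into the future and has continuous utilities. With regret $o(1/\log^2 n)$, linking decisions across rounds brings no benefit, even on i.i.d. inputs. In opportunistic scheduling with $N$ users, crossing the threshold raises the achievable fraction of the lookahead optimum from $O(1/N)$ to nearly $1/e$. Quantized values break the logarithmic barrier. With $q$ value levels and one resource of known value, the optimal regret is of order $n^{-\Theta(1/q)}/\log^2 n$. Polynomially small regret is also obtained in generic finite games with private values.
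\end{abstract}

\section{Introduction}

This paper asks whether players can share private information without later wishing that they had lied. The starting point is the managed game of Neely \cite{neely}. There are $N$ players and $n$ rounds. On round $t$, player $i$ privately observes a \emph{type} $\theta_i(t)$ and reports it to a manager, who chooses a joint action. The type sequence is arbitrary. The manager of \cite{neely} is causal, protects a baseline utility for every player, and competes with a \emph{$T$-slot lookahead} policy that sees a frame of $T$ rounds in advance.

Those guarantees assume honest reports. Here, the \emph{regret} of a manager is the largest increase in time average utility that one player can obtain by changing her entire report sequence, taking into account how the manager reacts. Regret $\epsilon$ makes honesty an $\epsilon$-Nash equilibrium under every probability law for the types, whatever the players know about the future.

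Without money, a manager makes a claim costly by \emph{linking} rounds: a player who asks for more now receives less at another time. A lookahead manager can do this with zero regret. A causal manager must set the terms of the trade before it sees the other rounds, and players can exploit this. The goal is to find how much regret causality forces.

\subsection{Example game structure}

Suppose $N$ users share a wireless channel. User $i$ alone knows her current transmission rate $v_i(t)\in[a,1]$, where $0<a<1$. The manager assigns channel shares $\alpha_i(t)\geq 0$ with sum at most one, and user $i$ earns $v_i(t)\alpha_i(t)$. Serving users when their rates are high can improve utility by a factor of order $N$.

More generally, an \emph{allocation game} has several resources, linear private values, and free disposal. Values may range over $[a,1]$, or over a grid of resolution $q$. The game is \emph{anchored} if one resource, possibly in very small supply, has a known value.

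\subsection{Results}

Fix a truthful lookahead manager for an allocation game. Suppose its utilities are continuous and it links rounds. Table \ref{tab} gives the regret needed to emulate it causally to a small fixed accuracy.

\begin{table}[ht]
\centering
\caption{Time average regret over $n$ rounds.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
Values & Sufficient & Necessary\\ \hline
Interval & $C/\log^2 n$ & $c/\log^2 n$\\
Grid, anchored & $Cn^{-c/q}/\log^2 n$ & $cn^{-C/q}/\log^2 n$\\
Grid, general & $Ce^{-c\sqrt{(\log n)/q}}/\log^2 n$ & $cn^{-C/q}/\log^2 n$
\end{tabular}
\end{table}

The constants do not depend on $n$ or $q$, and the lower bounds require $q$ to exceed a constant. The first row is tight up to a constant factor. The second is tight up to constants, including the constant in the exponent. The third leaves a gap. The upper bounds are in Sections \ref{sec:strict} and \ref{sec:alloc}, and the converse is in Section \ref{sec:converse}. Section \ref{sec:strict} also treats general finite games. Section \ref{sec:sched} applies the results to the $T$-slot lookahead benchmark.

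\subsection{Prior work on repeated allocation}

The value of linking decisions was shown by Jackson and Sonnenschein \cite{js} for a known i.i.d. distribution. Convergence rates with known distributions are studied in \cite{bj}. Unknown distributions are treated using audits in \cite{dbj}, and for identically distributed players in \cite{yaz}. The mechanisms of \cite{fbt}\cite{csoka} need no prior and guarantee a utility level to a player with stochastic values, but they do not make honesty a best response.

For arbitrary sequences, Aleksandrov and Walsh \cite{aw} show that a non-wasteful online division rule is exactly truthful only if each player's share ignores her past bids and the size of her positive bid. The converse here shows how far an obstruction of this kind extends beyond zero regret. For models with time-varying demands, \cite{freeman} gives truthful mechanisms when marginal values have two levels, and \cite{fat} bounds the gain from lying by a constant factor. Offline, Cole, Gkatzelis, and Goel \cite{cgg} give a truthful $1/e$ approximation to proportional fairness.

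Several tools come from earlier work. Randomizing over time scales is used for prediction and learning in \cite{drucker}\cite{fkt}\cite{qv}, where the optimal mean square prediction error is of order $1/\log n$ \cite{qv}. Placing a report among sampled types resembles the replica method of \cite{hkm}. Mixing in a strictly truthful mechanism to absorb small incentives appears in \cite{nst}. The converse chains incentive constraints as in \cite{rochet}, and its logarithm is analogous to that of triangular matrix truncation \cite{kp}.

\section{Examples}

\subsection{Example 1: Beneficially lying}

Take the two-location game in Section II-B of \cite{neely}. Location 1 pays $2.2$. Let the reward at location 2 alternate between $10$ and $2$. Only player 2 sees this reward, and she must stay at location 2. Players at the same location split its reward. In the baseline both choose location 2 and earn $3$.

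To give player 1 an average of $3$, the manager must send him to a reward of $10$ on at least $2/7$ of all rounds. An honest player 2 then earns at most $6-10/7$. If she always reports $2$, the weighted sum algorithm of \cite{neely} with positive weights keeps player 1 at location 1, and she earns $6$. Thus the regret of that algorithm does not vanish.

\subsection{Example 2: Truthful lookahead}

Two users share a channel, with rates that are independent and uniform on $\{1/2,1\}$. Equal sharing gives each $3/8$. A 2-slot lookahead manager can select a user by a fair coin, give her the slot in which she reports the larger rate, and give the remaining slot to the other user. This is truthful and gives each user $13/32$.

A natural causal imitation compares the current report with a randomly chosen recent report. It fails if reports range over an interval, since a user whose reports increase slowly wins every comparison.

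\section{The general model}

\subsection{Managers and regret}

Rounds are $t\in\{0,\ldots,n-1\}$, and $\avg{\cdot}$ denotes the average over these rounds. The profile $\theta(t)=(\theta_1(t),\ldots,\theta_N(t))$ lies in a product subset $\Theta$ of a Euclidean space. Joint actions lie in a compact convex set $\script{A}$, and utilities are:
\[ \hat u_i(\alpha,\theta)=\ell_i(\theta)\cdot\alpha \]
for bounded functions $\ell_i$. Any finite game has this form when $\script{A}$ is the set of lotteries over joint actions. Utilities are expectations over such lotteries. As in \cite{neely}, players take the suggested actions.

A \emph{manager} is a Borel map from report sequences $\theta'$ to action sequences $\alpha(t;\theta')$. It is \emph{causal} if $\alpha(t;\theta')$ depends only on $\theta'(0),\ldots,\theta'(t)$. Its \emph{regret} is:
\[ \sup\ \avg{\ell_i(\theta(t))\cdot[\alpha(t;\theta')-\alpha(t;\theta)]} \]
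The supremum is over players $i$ and sequences $\theta,\theta'$ that differ only in the components of player $i$. A manager is \emph{truthful} if its regret is zero. Let $\overline u_i$ denote time average utility under honest reports. A \emph{$T$-slot manager} $M=(M_1,\ldots,M_T)$ is a manager for a frame of $T$ rounds, and need not be causal.

\subsection{Allocation games}

Fix $d\geq1$ and $a\in(0,1)$. Define:
\[ \Gamma_q=\{a^{k/q}:k=0,\ldots,q\},\qquad \Gamma_\infty=[a,1] \]
Thus finite grids are equally spaced in decibels. Write $1/\infty=0$.

In an allocation game, the type of player $i$ is $v_i\in\Gamma_q^d$, she receives a bundle $\alpha_i\in[0,1]^d$, and she earns $v_i\cdot\alpha_i$. The set $\script{A}\subseteq[0,1]^{Nd}$ is closed under decreasing coordinates and contains $\sigma\one$ for some $\sigma>0$. In the \emph{anchored} version, the first coordinate of each $v_i$ equals $1$.

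A $T$-slot manager is \emph{admissible} if it is truthful on the full value range $[a,1]^d$ and its honest utilities are continuous in the frame. Its allocations may be discontinuous.

\subsection{Emulating a lookahead manager}

For a distribution $P$ on $\Theta$, let $Z_1,\ldots,Z_T$ be i.i.d. with law $P$. The \emph{rule} of $M$ is:
\[ f_M(P,\theta)=\frac1T\sum_{k=1}^T\E\, M_k(Z_1,\ldots,Z_{k-1},\theta,Z_{k+1},\ldots,Z_T) \]
Let $U_i(P)$ be the expected average utility of player $i$ when $M$ is run honestly on $Z_1,\ldots,Z_T$. Define:
\[ K=\lfloor\tfrac14\log_2n\rfloor,\quad \script{J}=\{K+1,\ldots,2K\},\quad L=4^K \]
Extend all sequences periodically with period $n$. For a \emph{scale} $j\in\script{J}$, let $P_j(t)$ be the empirical distribution of the reports in the window $\{t-2^j+1,\ldots,t\}$. These windows have lengths between $n^{1/4}$ and $L\leq n^{1/2}$.

A manager \emph{$\delta$-emulates} $M$ if there is a probability vector $(w_j)_{j\in\script{J}}$ such that, for every sample path and every player:
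\begin{equation}\label{eq:emulate}
\Big|\overline u_i-\sum_{j}w_j\avg{U_i(P_j(t))}\Big|\leq\delta
\end{equation}
This definition has two immediate consequences.
\begin{itemize}
\item On an i.i.d. sequence with law $P$:
\begin{equation}\label{eq:iid}
|\E\,\overline u_i-U_i(P)|\leq\delta+O(T^2n^{-1/4})
\end{equation}
Indeed, $T$ draws from a window select distinct rounds except with probability at most $T^2n^{-1/4}$.
\item Suppose that on every frame $M$ gives each player at least her utility under a baseline rule $b(\theta)$. The windows cover all rounds equally, so $\overline u_i\geq\avg{\hat u_i(b(\theta(t)),\theta(t))}-\delta$. Thus the baseline guarantee of \cite{neely} is inherited to within $\delta$.
\end{itemize}

Below, $c$ and $C$ denote positive constants that can change from line to line. They never depend on $n$, $q$, or the sequences.

\section{Windows of many lengths}

\subsection{Ideal decisions}

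Fix a rule $f$ and a report sequence $\theta'$. Define:
\begin{align*}
\beta_j(t)&=f(P_j(t),\theta'(t))\\
\beta_j^\circ(t)&=2^{-j}\sum_{s=t}^{t+2^j-1}f(P_j(s),\theta'(t))
\end{align*}
The decision $\beta_j(t)$ uses the window that ends at $t$. The \emph{ideal} decision $\beta_j^\circ(t)$ uses all windows that contain $t$. It is not causal, but it inherits the incentives of $M$.

\begin{lem}\label{lem:ideal}
Let $f=f_M$. Choose a window of length $2^j$ uniformly, and draw $t_1,\ldots,t_T$ independently and uniformly from it. Then $\avg{\ell_i(\theta(t))\cdot\beta_j^\circ(t)}$ is the expected average utility of player $i$ under $M$ with true types $\theta(t_k)$ and reports $\theta'(t_k)$. Under honest reports it equals $\avg{U_i(P_j(t))}$. If $M$ is truthful, no lie by player $i$ increases it.
\end{lem}
\begin{IEEEproof}
Exchanging the sums over $s$ and $t$ gives:
\[ \frac1n\sum_{s=0}^{n-1}2^{-j}\sum_{t=s-2^j+1}^{s}\ell_i(\theta(t))\cdot f_M(P_j(s),\theta'(t)) \]
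By the definition of $f_M$, this is the stated expectation. Truthfulness applies to each sampled frame.
\end{IEEEproof}

\subsection{Regular rules}

A rule is \emph{regular} with constant $\Lambda$ if, for finitely supported $P$:
\[ f(P,\theta)=G(\E_P\chi)\,\chi(\theta) \]
Here $\chi$ maps $\Theta$ into the unit ball of a complex Hilbert space, each $G(p)$ is a linear map into the complexified action space, and $G$ is $\Lambda$-Lipschitz in Hilbert--Schmidt norm on the convex hull of $\chi(\Theta)$. Call $M$ \emph{smooth} if it is infinitely differentiable on a neighborhood of $[a,1]^{NdT}$.

\begin{lem}\label{lem:regular}
If $\Theta$ is finite, every rule $f_M$ is regular. In an allocation game, any convex combination of rules of smooth managers is regular, with $\Lambda$ independent of $q$.
\end{lem}
\begin{IEEEproof}
For finite $\Theta$, let $\chi(\theta)$ be the basis vector indexed by $\theta$. Then $G$ is a polynomial on a simplex.

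For smooth $M$, write $f_M(P,\theta)=\E F(\theta,Z_2,\ldots,Z_T)$ with $F$ smooth. Multiply $F$ by a smooth cutoff equal to one on $[a,1]^{NdT}$, and extend it with period $2\pi$. Its Fourier coefficients $\hat F(k_1,\ldots,k_T)$ decay faster than any power. Define:
\[ \chi(\theta)=(h_ke^{\mathrm{i}k\cdot\theta})_{k\in\mathbb{Z}^{Nd}},\qquad h_k\propto(1+|k|)^{-Nd} \]
with $\sum_kh_k^2=1$. The numbers $\hat F(k_1,\ldots,k_T)/(h_{k_1}\cdots h_{k_T})$ are absolutely summable. They define a bounded multilinear map $B$ with $F(z_1,\ldots,z_T)=B(\chi(z_1),\ldots,\chi(z_T))$. Take $G(p)=B(\cdot,p,\ldots,p)$. This is Lipschitz on the unit ball in operator norm. The range has finite dimension, so it is also Lipschitz in Hilbert--Schmidt norm. The same $\chi$ serves all smooth managers and all $q$.
\end{IEEEproof}

Adding independent noise to reports can destroy truthfulness, since a player may scale up her reports to drown the noise. Noise that is linear in the report avoids this problem.

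\begin{lem}\label{lem:smooth}
For every admissible $M$ and $\delta>0$, there is a smooth truthful $T$-slot manager whose honest utilities are within $\delta$ of those of $M$ on every frame.
\end{lem}
\begin{IEEEproof}
Let $V_i\in[a,1]^{Td}$ list the values of player $i$ over the frame, and let $M^i$ list her bundles. Let $\xi_1,\ldots,\xi_N$ be independent, with a smooth density of compact support in $(a,1)^{Td}$. For $\eta>0$ define:
\[ R_i=I+\frac{\eta}{Td}\xi_i\one^\top,\qquad \tilde V_i=\frac{R_iV_i}{\max[1,\|R_iV_i\|_\infty]} \]
The smallest entry of $R_iV_i$ is at least $a$. It is also at least $a$ times the largest entry, because both $V_i$ and $\xi_i$ have this property. Hence $\tilde V_i\in[a,1]^{Td}$, and $\|\tilde V_i-V_i\|_\infty\leq\eta$. Give player $i$ the bundles:
\[ (1+\eta/\sigma)^{-1}\,\E\big[R_i^\top M^i(\tilde V_1,\ldots,\tilde V_N)\big] \]
Multiplication by $R_i^\top$ adds between $0$ and $\eta$ to each entry, so this is feasible.

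For fixed noise, the value $V_i\cdot R_i^\top M^i$ is a multiple of $\tilde V_i\cdot M^i$, where $\tilde V_i$ is formed from the true values. The multiplier lies in $[1,1+\eta]$ and does not depend on the reports. Thus honesty is optimal. By uniform continuity, honest utilities converge uniformly to those of $M$ as $\eta\to0$.

Finally, change the integration variables from $\xi_i$ to $R_iV_i$, setting $M=0$ outside its domain. Then $M$ is evaluated at a function of the integration variables alone. The frame $V$ enters only through a smooth kernel with locally uniform compact support. This proves smoothness.\footnote{Continuity is used only to compare utilities. For any truthful Borel $M$, the same proof approximates the utilities of $M$ on frames that are randomly perturbed by at most $\eta$.}
\end{IEEEproof}

\subsection{Cancellation across scales}

For $J\subseteq\script{J}$, define the total error:
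\[ e_J(t)=\sum_{j\in J}[\beta_j(t)-\beta_j^\circ(t)] \]
Each term can be of order one. The next lemma shows that the whole sum is typically of order one as well.

\begin{lem}\label{lem:cancel}
Let $f$ be regular. For every report sequence:

a) If $J_0,J_1,\ldots$ are disjoint, then $\sum_m\avg{|e_{J_m}|^2}\leq32\Lambda^2$.

b) There are $c,C$ depending only on $\Lambda$ such that $\avg{\exp(c|e_J|)}\leq C$ for every $J$. Hence, after adjusting the constants:
\begin{equation}\label{eq:tail}
\avg{|e_J|^2\,1\{|e_J|\geq x\}}\leq Ce^{-cx}\quad\forall x\geq0
\end{equation}
\end{lem}
\begin{IEEEproof}
Define $p_j(t)=\E_{P_j(t)}\chi$, $G_j(t)=G(p_j(t))$, and:
\[ F_J(t)=\sum_{j\in J}\Big[G_j(t)-2^{-j}\sum_{h=0}^{2^j-1}G_j(t+h)\Big] \]
Then $e_J(t)=F_J(t)\chi(\theta'(t))$, so it suffices to bound $F_J$.

a) For a periodic Hilbert space valued sequence $X$, let $\hat X(\xi)=\avg{X(t)e^{-\mathrm{i}\xi t}}$ at the $n$ Fourier frequencies $\xi$. Define:
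\begin{align*}
\script{E}(X)&=\sum_\xi|\sin(\xi/2)|\,|\hat X(\xi)|^2\\
&=\sum_{h=1}^\infty\frac{2}{\pi(4h^2-1)}\avg{|X(t+h)-X(t)|^2}
\end{align*}
The equality follows from Parseval's identity and the series $|\sin(\xi/2)|=\frac4\pi\sum_{h\geq1}(1-\cos h\xi)/(4h^2-1)$. The second form shows that $\script{E}(G_j)\leq\Lambda^2\script{E}(p_j)$.

Averaging over a window has Fourier multiplier $\lambda_j=2^{-j}\sum_{h=0}^{2^j-1}e^{-\mathrm{i}h\xi}$. For $\xi\neq0$ put $y_j=2^j|\sin(\xi/2)|$. Then $|\lambda_j|\leq\min[1,1/y_j]$ and $|1-\lambda_j|\leq\min[2,y_j]$. Summing geometric series gives:
\[ \sum_jy_j|\lambda_j|^2\leq4,\qquad\sum_j\frac{|1-\lambda_j|^2}{y_j}\leq8 \]
Now $\hat F_J=\sum_{j\in J}(1-\overline{\lambda_j})\hat G_j$, which vanishes at $\xi=0$. The Cauchy--Schwarz inequality gives $|\hat F_J|^2\leq8\sum_{j\in J}y_j|\hat G_j|^2$. Therefore:
\[ \sum_m\avg{|F_{J_m}|^2}\leq8\Lambda^2\sum_j2^j\script{E}(p_j)\leq32\Lambda^2 \]
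where the last step uses $|\chi|\leq1$. This argument holds for any period and any finite set of scales.

b) Let $I$ be an interval of $l$ integers. Split $J$ into $J'=\{j\in J:2^j\leq l\}$ and $J''=J\setminus J'$. On $I$, the function $F_{J'}$ depends on at most $3l$ consecutive reports. Apply (a) to the sequence of period $3l$ that repeats these reports. The mean of $|F_{J'}|^2$ over $I$ is then at most $96\Lambda^2$.

Since $|p_j(t+1)-p_j(t)|\leq2^{1-j}$, the function $F_{J''}$ varies on $I$ by at most $\sum_{j\in J''}4\Lambda l2^{-j}\leq8\Lambda$. Thus on every interval, $|F_J|$ is within $18\Lambda$ of a constant in mean absolute value.

The dyadic John--Nirenberg inequality \cite{jn} states the following. Suppose a real function $X$ on $2^r$ consecutive integers is, on every subinterval, within $B$ of a constant in mean absolute value. Then $\exp(c_0|X-\overline X|/B)$ has mean at most $C_0$, where $\overline X$ is the mean of $X$ and $c_0,C_0$ are absolute constants. Apply this to $|F_J|$ with $n\leq2^r<2n$. Its mean there is at most $2\sqrt{32}\Lambda$ by (a), which proves (b).
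\end{IEEEproof}

One more fact is used twice. If $x\geq0$, $\nu>0$, and $\Delta\in\{0\}\cup[g,\infty)$ for some $g\geq0$, then:
\begin{equation}\label{eq:square}
x\Delta-\nu\Delta^2\leq\frac{x^2}{4\nu}\,1\{x\geq\nu g\}
\end{equation}

The algorithms below are described for the periodic extension. Each decision uses only the reports on rounds $t-2L+1,\ldots,t$. The actual causal manager takes a fixed action when $t<2L$. This changes every time average utility by at most $Cn^{-1/2}$, which is absorbed in all of the bounds.

\section{Games with strict incentives}\label{sec:strict}

\subsection{Assumptions}

This section treats general games in which, for some $\mu>0$:
\begin{itemize}
\item (A1) Each $\ell_i$ is Lipschitz.
\item (A2) There is a map $H:\Theta\to\script{A}$ such that $\ell_i(\theta)\cdot[H(\theta)-H(\theta')]\geq\mu|\theta-\theta'|^2$ whenever $\theta,\theta'$ differ only for player $i$.
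\item (A3) There are $\alpha_0\in\script{A}$ and Borel functions $y_k(\theta)$ such that $\ell_i(\theta)\cdot y_k(\theta)=1\{i=k\}$, and $\alpha_0+\sum_kz_ky_k(\theta)\in\script{A}$ whenever all $|z_k|\leq\mu$.
\end{itemize}
Assumption (A3) is a full dimensionality condition like that of \cite{fm}.

These assumptions hold for generic finite games with private values and more than $\max[N,2]$ joint actions. To see this, center each utility vector $\ell_i(\theta_i)$ and scale it to unit length. Generically, distinct types give distinct vectors, and the vectors of the $N$ players are linearly independent at each profile. Let $\alpha_0$ be the uniform lottery. Independence gives (A3). Adding a small multiple of the sum of these vectors to $\alpha_0$ gives a map $H$ that satisfies (A2).

\subsection{Algorithm}

Fix a small $\eta>0$ and use the rule:
\[ f(P,\theta)=(1-2\eta)f_M(P,\theta)+\eta H(\theta)+\eta\alpha_0 \]
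Define $e(t)=e_{\script{J}}(t)/K$ and $r_k(t)=\ell_k(\theta'(t))\cdot e(t)$. The number $r_k(t)$ is the reported utility that player $k$ received in excess of the ideal. It is known $L$ rounds later. On round $t$ the manager takes these steps:
\begin{itemize}
\item (Windows) Compute $\frac1K\sum_{j\in\script{J}}\beta_j(t)$.
\item (Repayment) Subtract $\sum_kr_k(t-L)y_k(\theta'(t))$. Skip this step if some $|r_k(t-L)|$ exceeds $\eta\mu$.
\end{itemize}
The resulting action is feasible by (A3).

\subsection{Performance}

\begin{thm}\label{thm:strict}
Assume (A1)--(A3), and suppose distinct profiles are at distance at least $g\in[0,1]$. Let $M$ be truthful with a regular rule, and fix $\delta>0$. For small enough $\eta$ and all large $n$, the algorithm $\delta$-emulates $M$ with regret at most:
\[ Cn^{-cg}/\log^2n \]
The constants depend only on $\delta$, $\Lambda$, $\mu$, $N$, $\script{A}$, and the bounds and Lipschitz constants of the $\ell_i$.
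\end{thm}
\begin{IEEEproof}
The last two terms of $f$ cancel in $e_J$, so Lemma \ref{lem:cancel} applies. By \eqref{eq:tail}, skipped repayments change any average utility by at most $Ce^{-cK}$, which is within the claimed bound. Thus assume no repayment is skipped.

Let only player $i$ lie, and put $\Delta(t)=|\theta(t)-\theta'(t)|$. Her utility is that of the ideal decisions $\frac1K\sum_j\beta_j^\circ(t)$, plus:
\begin{equation}\label{eq:extra}
\Big\langle\ell_i(\theta(t))\cdot\Big[e(t)-\sum_kr_k(t-L)y_k(\theta'(t))\Big]\Big\rangle
\end{equation}
If $\ell_i(\theta(t))$ is replaced by $\ell_i(\theta'(t))$, this becomes $\avg{r_i(t)-r_i(t-L)}=0$. In particular, \eqref{eq:extra} vanishes under honest reports, and Lemma \ref{lem:ideal} gives \eqref{eq:emulate}. In general, (A1) bounds \eqref{eq:extra} by $\avg{x(t)\Delta(t)}$, where:
\[ x(t)=C\max[\,|e(t)|,|e(t-L)|\,] \]
By Lemma \ref{lem:ideal} and (A2), the lie reduces her ideal utility by at least $\eta\mu\avg{\Delta^2}$. By \eqref{eq:square} and \eqref{eq:tail}, her net gain is at most:
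\[ \frac{\avg{x^2\,1\{x\geq\eta\mu g\}}}{4\eta\mu}\leq\frac{C}{K^2}e^{-cgK} \]
This proves the result.
\end{IEEEproof}

By Lemma \ref{lem:regular}, in a finite game that satisfies (A2) and (A3), every truthful lookahead manager can be emulated with regret $O(n^{-c})$. For anchored games the exponent can be tracked.

\begin{cor}\label{cor:anchor}
In an anchored allocation game, for every admissible $M$, every $\delta>0$, and all large $n$, some causal manager $\delta$-emulates $M$ with regret at most $Cn^{-c/q}/\log^2n$.
\end{cor}
\begin{IEEEproof}
By Lemmas \ref{lem:regular} and \ref{lem:smooth}, assume $f_M$ is regular. Assumption (A1) is clear. For (A3), take $\alpha_0=\sigma\one/2$, and let $y_k$ be one unit of the first resource for player $k$. For (A2), give a player who reports $v'$ the bundle $\sigma v'/|v'|$. With $\lambda=|v|/|v'|$:
\begin{equation}\label{eq:ball}
|v|-\frac{v\cdot v'}{|v'|}=\frac{|v-\lambda v'|^2}{2|v|}
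\end{equation}
The first coordinate gives $|1-\lambda|\leq|v-\lambda v'|$, so $|v-v'|\leq(1+\sqrt d)|v-\lambda v'|$. This proves (A2). Apply Theorem \ref{thm:strict} with $g=a\ln(1/a)/q$.
\end{IEEEproof}

\section{General allocation games}\label{sec:alloc}

Without an anchor, (A2) is impossible, because proportional value vectors rank bundles in the same way. A player can rescale her reports slowly at almost no cost, and so change the real size of her repayments. The remedy is to let long windows penalize the rescalings that would exploit the errors of short windows. Nothing protects the longest window, so the weights must taper toward it.

\subsection{Algorithm}

By Lemma \ref{lem:smooth}, assume $M$ is smooth. Let $H$ be the 2-slot manager that gives player $i$ the following bundle in slot $k\in\{1,2\}$:
\[ \sigma v_i(k)\big/\sqrt{|v_i(1)|^2+|v_i(2)|^2} \]
For a small $\eta>0$, use the regular rule:
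\[ f=(1-2\eta)f_M+\eta f_H+\eta\sigma\one/2 \]

Let $Q$ be the least power of two that is at least $Aq$, where $A\geq1$ is a constant chosen below. Put $Q=\infty$ if $q=\infty$. For $m\geq0$ define:
\[ k_m=\begin{cases}2^m&\text{if }2^m\leq Q\\(r+1)Q&\text{if }2^m=2^rQ,\ r\geq1\end{cases} \]
Let $R$ be the largest integer with $k_0+\cdots+k_R\leq K$. Starting from the largest scale in $\script{J}$, form consecutive groups $J_0,\ldots,J_R$ of sizes $k_0,\ldots,k_R$. Give group $m$ the total weight $\pi_m=4^m/Z$, where $Z=\sum_{m=0}^R4^m$. Thus $w_j=\pi_m/k_m$ for $j\in J_m$, and unused scales have weight zero.

For $m\geq1$, define a random delay $\tau_m$ as follows. Choose $j$ uniformly from $J_{m-1}$. Draw two independent uniform points of $\{1,\ldots,2^j\}$, conditioned on their distance being at least $2^{j-1}$. Let $\tau_m$ be this distance. The conditioning event has probability at least $1/4$. Every window of group $m$ has length at most $\tau_m$, so $e_{J_m}(t-\tau_m)$ is known on round $t$.

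Let $e_{m,i}(t)$ be the player $i$ component of $(\pi_m/k_m)e_{J_m}(t)$, and put $r_{m,i}(t)=v_i'(t)\cdot e_{m,i}(t)$. On round $t$:
\begin{itemize}
\item (Windows) Compute $\sum_jw_j\beta_j(t)$.
\item (Repayment) From the bundle of each player $i$, subtract:
\[ z_i(t)=\frac{v_i'(t)}{|v_i'(t)|^2}\sum_{m=1}^R\E\,r_{m,i}(t-\tau_m) \]
Skip this for player $i$ if $|z_i(t)|>\eta\sigma/2$.
\end{itemize}
The last term of $f$ makes the resulting action feasible.

\subsection{Performance}

\begin{thm}\label{thm:alloc}
In any allocation game, for every admissible $M$, every $\delta>0$, and all large $n$, the algorithm with suitable $\eta$ and $A$ $\delta$-emulates $M$ with regret at most:
\[ \frac{C}{\log^2n}\exp\Big(-c\sqrt{(\log n)/q}\Big) \]
In particular, for values in $[a,1]$ the regret is at most $C/\log^2n$.
\end{thm}

The proof has three parts.

\begin{IEEEproof}
(Part 1) This part bounds the errors that are not repaid. The error of group $0$ changes any utility by at most $C\pi_0\leq C4^{-R}$.

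Let $S=\sum_{m\geq1}\pi_m/k_m$. Since $k_{m+1}\leq2k_m$, successive terms at least double, so $S\leq2/k_R$. The $k_m$ are strictly increasing, so maximality of $R$ gives $K<k_{R+1}^2\leq4k_R^2$. Hence $S\leq4/\sqrt K$. Also:
\[ |z_i(t)|\leq\frac1a\sum_{m\geq1}\frac{\pi_m}{k_m}\E|e_{J_m}(t-\tau_m)| \]
Jensen's inequality and Lemma \ref{lem:cancel}(b) give $\avg{\exp(ca|z_i|/S)}\leq C$. Thus skipped repayments change any utility by at most $Ce^{-c\sqrt K}$. This is within the claimed bound because $q\geq1$. From now on, ignore the error of group $0$ and assume no repayment is skipped.
\end{IEEEproof}

\begin{IEEEproof}
(Part 2) This part shows that a lie gains at most $C4^{-R}$. Fix the lying player and drop her index. Let $v$ and $v'$ be her true and reported values. Define $\kappa(t)=v(t)\cdot v'(t)/|v'(t)|^2$ and:
\[ \Delta(s,t)=\min_{\lambda\in\mathbb{R}}\sqrt{|v(s)-\lambda v'(s)|^2+|v(t)-\lambda v'(t)|^2} \]
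By periodicity, the error of group $m\geq1$ and its repayment together change her utility by:
\begin{equation}\label{eq:net}
\E\avg{e_m(t)\cdot[v(t)-\kappa(t+\tau_m)v'(t)]}
\end{equation}
This is zero for an honest player. Lemma \ref{lem:ideal} and Part 1 therefore give \eqref{eq:emulate} for small $\eta$ and large $n$.

For every $\lambda$, one has $|\kappa(t)-\lambda|\leq|v(t)-\lambda v'(t)|/|v'(t)|$. Since $|v'(s)|/|v'(t)|\leq1/a$:
\[ |v(s)-\kappa(t)v'(s)|\leq(2/a)\Delta(s,t) \]
Thus \eqref{eq:net} is at most:
\begin{equation}\label{eq:gain}
\frac{2\pi_m}{ak_m}\,\E\avg{|e_{J_m}(t)|\,\Delta(t,t+\tau_m)}
\end{equation}

Next consider her ideal utility. Apply \eqref{eq:ball} to the concatenated values of rounds $s$ and $t$. On this frame, the lie reduces her average utility under $H$ by at least $\sigma\Delta(s,t)^2/(4\sqrt{2d})$. It cannot increase her utility under $M$. By Lemma \ref{lem:ideal}, symmetry of $\Delta$, and the definition of $\tau_m$, her ideal utility from group $m-1$ falls by at least:
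\begin{equation}\label{eq:loss}
\frac{\eta\sigma\pi_{m-1}}{16\sqrt{2d}}\,\E\avg{\Delta(t,t+\tau_m)^2}
\end{equation}
Her ideal utility from group $R$ does not increase.

Suppose $q$ is finite and $\Delta(s,t)>0$. Then two of the $2d$ ratios of true to reported values differ. These ratios are integer powers of $a^{1/q}$ and are at least $a$, so they differ by at least $a\ln(1/a)/q$. Hence $\Delta(s,t)\geq g$, where $g=a^2\ln(1/a)/(2q)$. For $q=\infty$ this holds with $g=0$.

Use \eqref{eq:square} and $\pi_m=4\pi_{m-1}$. The gain \eqref{eq:gain} minus the loss \eqref{eq:loss} is at most:
\[ \frac CZ\cdot\frac{4^m}{k_m^2}\avg{|e_{J_m}|^2\,1\{|e_{J_m}|\geq ck_m/q\}} \]
The terms with $2^m\leq Q$ sum to at most $C/Z$ by Lemma \ref{lem:cancel}(a). By \eqref{eq:tail}, the term with $2^m=2^rQ$ is at most $(C/Z)4^re^{-cA(r+1)}$, where $c$ does not depend on $A$. Choose $A$ so that $cA\geq2$. The total is then at most $C/Z\leq C4^{-R}$.
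\end{IEEEproof}

\begin{IEEEproof}
(Part 3) This part bounds $4^{-R}$. Suppose $2^R\leq Q$. Maximality of $R$ gives $K<2^{R+2}$. Then $4^{-R}\leq16/K^2$ and $K/q\leq8A$, which proves the claim.

Otherwise $2^R=2^rQ$ with $r\geq1$, and maximality gives $K\leq Q(r+2)^2$. Hence:
\[ 4^{-R}\leq\frac{(r+2)^44^{-r}}{K^2}\leq\frac{C2^{-r}}{K^2},\qquad r+2\geq\sqrt{\frac{K}{2Aq}} \]
This proves the theorem.
\end{IEEEproof}

\section{The converse}\label{sec:converse}

Consider any causal manager for an allocation game, anchored or not, with regret at most $\epsilon$. Randomized managers are included by taking expected bundles. Fix a player and an arbitrary report sequence for all other players. Let $\script{V}$ be her type set, and let $W(v)$ be her honest average utility on a value sequence $v$.

Let $\overline\alpha(z)$ be her average bundle if she reports the same $z\in\script{V}$ on every round. For a single value vector $v$, define:
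\[ \omega(v)=\sup_{z\in\script{V}}v\cdot\overline\alpha(z) \]
This is the utility of choosing from a fixed menu in one round. The definition of regret gives:
\begin{align}
\omega(v)-\epsilon&\leq W(v,\ldots,v)\leq\omega(v)\label{eq:const}\\
W(v)-W(v')&\geq\avg{[v(t)-v'(t)]\cdot\alpha(t;v')}-\epsilon\label{eq:mimic}
\end{align}
where \eqref{eq:mimic} is for sequences, and $\alpha(t;v')$ is her bundle under the reports $v'$.

\subsection{Making i.i.d. values constant}

For $m\geq3$ and a closed walk $\Phi:\mathbb{Z}_m\to\script{V}$, define:
\[ B(\Phi)=\sum_{y\in\mathbb{Z}_m}\|\Phi(y+1)-2\Phi(y)+\Phi(y-1)\|_1 \]

\begin{lem}\label{lem:walk}
Let the $v(t)$ be i.i.d. copies of $\Phi(Y)$, with $Y$ uniform on $\mathbb{Z}_m$. For positive integers $b,k$ with $b^k\geq n$:
\[ |\E W(v)-\E\,\omega(\Phi(Y))|\leq k\Big[\frac{B(\Phi)}4+\frac{mb\epsilon}2\Big]+\epsilon \]
\end{lem}
\begin{IEEEproof}
At \emph{level} $l$, divide $\{0,\ldots,b^k-1\}$ into blocks of length $b^l$, and give the blocks independent uniform labels in $\mathbb{Z}_m$. A round with label $y$ has value $\Phi(y)$. Only the first $n$ rounds are played. Level $0$ is i.i.d. and level $k$ is constant.

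To pass from level $l$ to level $l+1$, form groups of $b$ consecutive blocks, with labels $Y_1,\ldots,Y_b$. Perform stages $s=b-1,b-2,\ldots,1$ in this order, simultaneously in all groups. In stage $s$, move the label of block $s$ to $Y_b$ along the shorter arc of $\mathbb{Z}_m$, breaking a tie by an independent fair coin. The label moves one position per step and stops on arrival. A stage has $\lfloor m/2\rfloor$ steps.

Let $D$ be the signed length of this arc. It is symmetric about zero and independent of $Y_s$. At each step, the current label is $Y_s$ plus a function of $D$. It is therefore uniform and independent of $D$. The earlier blocks in the group still have their original labels, and different groups are independent. So $D$ is independent of all current labels up to the end of block $s$.

Let $v'$ and $v$ be the sequences before and after one step, and let $t$ lie in a moving block. The move is $+1$, $-1$, or $0$, it is a function of $D$, and it is symmetric. By causality, it is independent of the pair formed by the current label $y$ and the bundle $\alpha(t;v')$. Given this pair, the mean of $v(t)-v'(t)$ is:
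\[ \tfrac12\Pr[\text{move}\neq0]\,[\Phi(y+1)-2\Phi(y)+\Phi(y-1)] \]
Bundles lie in $[0,1]^d$ and $y$ is uniform. Thus:
\[ \E\big[(v(t)-v'(t))\cdot\alpha(t;v')\big]\geq-\frac{B(\Phi)}{2m} \]
The same argument holds with $v$ and $v'$ exchanged. Let $\rho_s$ be the fraction of played rounds in the blocks treated at stage $s$. By \eqref{eq:mimic}, one step changes $\E W$ by at most $\epsilon+\rho_sB(\Phi)/(2m)$ in absolute value. Since $\sum_s\rho_s\leq1$, one level changes it by at most $mb\epsilon/2+B(\Phi)/4$. Sum over the $k$ levels and use \eqref{eq:const}.
\end{IEEEproof}

\subsection{Small regret prevents linking}

\begin{thm}\label{thm:converse}
For every integer $r\geq1$ and every $\gamma>0$, there are $c,C$ depending only on $r,\gamma,a,d$ with the following property. Suppose $n\geq2$, $C\leq q\leq\infty$, and:
\[ \epsilon\leq cn^{-C/q}/\log^2n \]
Let $P$ be uniform on any list of $r$ points of $\script{V}$, with repetition allowed. If the values of the player are i.i.d. with law $P$, then:
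\[ |\E W(v)-\E_P\,\omega|\leq\gamma \]
\end{thm}

Thus, below the threshold, the player earns what she would earn by choosing from the same menu separately on each round.

\begin{IEEEproof}
Let $A$ and $G$ be large integers, and suppose $q\geq A$. Put:
\[ k=\min[\lfloor q/A\rfloor,\lceil\log_2n\rceil],\quad l=Ak,\quad h=\ln(1/a)/l \]
Since $l\leq q$, the set $\Gamma_q$ contains the progression $1,a^s,a^{2s},\ldots$ within $[a,1]$, where $s=\lfloor q/l\rfloor/q$. Take $s=1/l$ if $q=\infty$. The progression has at most $2l+1$ terms, its gaps are at most $h$, and every point of $[a,1]$ is within $h$ of a term. Round the $r$ points coordinatewise to the nearest term. An anchor coordinate is unchanged.

Form a closed walk $\Phi$ that visits the rounded points in turn. It pauses for $Gl$ positions at each. It travels to the next point one coordinate at a time, through consecutive terms of the progression. Its length satisfies $m\leq r(G+2d)l$.

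There are at most $rd$ runs in which a coordinate moves. Within a run the increments have one sign, are monotone, and have size at most $h$. Each run contributes at most $2h$ to $B(\Phi)$, so $B(\Phi)\leq2rdh$.

At most a fraction $2d/G$ of the positions are spent traveling. Hence $P$ and the law of $\Phi(Y)$ can be coupled at expected $\ell_1$ distance at most $dh+2d^2/G$. The function $\omega$ is $1$-Lipschitz in this norm, and \eqref{eq:mimic} gives $|W(v)-W(v')|\leq\epsilon+\avg{\|v-v'\|_1}$. Lemma \ref{lem:walk} with $b=\lceil n^{1/k}\rceil$ now bounds $|\E W-\E_P\omega|$ by:
\[ \frac{krdh}{2}+2dh+\frac{4d^2}{G}+\Big[\frac{r(G+2d)Ak^2b}{2}+2\Big]\epsilon \]
Since $kh=\ln(1/a)/A$, the first three terms total at most $\gamma/2$ for large $A$ and $G$. Finally, $k\leq\lceil\log_2n\rceil$ and $b\leq4n^{2A/q}$. The last term is at most $\gamma/2$ when $C=2A$ and $c$ is small.
\end{IEEEproof}

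Say that $M$ \emph{links rounds} if, for some player $i$, some law $P_{-i}$ of the other values, and some $P_i$ that is uniform on a finite list:
\begin{equation}\label{eq:link}
U_i(P_i\times P_{-i})\neq\E_{v\sim P_i}U_i(\delta_v\times P_{-i})
\end{equation}
Here $\delta_v$ is a point mass. In an anchored game these laws are required to respect the anchor.

\begin{cor}\label{cor:link}
Suppose an admissible $M$ links rounds. There are $\delta,c,C>0$ such that, for $q\geq C$ and large $n$, every causal manager that $\delta$-emulates $M$ has regret at least $cn^{-C/q}/\log^2n$.
\end{cor}
\begin{IEEEproof}
Let the two sides of \eqref{eq:link} differ by $10\gamma$. By continuity, they differ by at least $5\gamma$ after rounding to $\Gamma_q$, for all large $q$. Take $\delta=\gamma$, and suppose the regret is at most $\gamma$ and meets the hypothesis of Theorem \ref{thm:converse}. Then that theorem and \eqref{eq:const} show that the player's expected utilities with i.i.d. values and with a random constant value differ by at most $2\gamma$. Average over i.i.d. reports of the others and use \eqref{eq:iid}. The two sides differ by at most $4\gamma+o(1)$, a contradiction.
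\end{IEEEproof}

This completes Table \ref{tab}.

\section{Opportunistic scheduling}\label{sec:sched}

Let $\phi(u)=(u_1\cdots u_N)^{1/N}$, the objective of proportional fairness. As in \cite{neely}\cite{sno}, let $\psi_T[k]$ be the largest value of $\phi$ that can be attained by average utilities over the $k$th frame of $T$ rounds. This benchmark knows the true values in advance and has no incentive constraints. Call a manager \emph{$\rho$-competitive} if, on every sample path and for every $T\leq n^{1/5}$:
\[ \phi(\overline u)\geq\rho\,\frac Tn\sum_{k=0}^{\lfloor n/T\rfloor-1}\psi_T[k] \]

\begin{thm}\label{thm:sched}
For all large $n$:

a) In every allocation game and for every $\rho<1/e$, there is a $\rho$-competitive causal manager with the regret bound of Theorem \ref{thm:alloc}. In an anchored game there is one with the bound of Corollary \ref{cor:anchor}.

b) Consider one channel with $N\geq11$ and $a=N^{-2}$, with or without an anchor resource of supply $1/(400N^2)$ per player. For $q\geq C$, every $(4/N)$-competitive causal manager has regret at least $cn^{-C/q}/\log^2n$.

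In particular, for this channel with rates in $[a,1]$ and $4/N\leq\rho<1/e$, the optimal regret of a $\rho$-competitive causal manager is $\Theta(1/\log^2n)$.
\end{thm}

\begin{IEEEproof}
(Part a) Use the partial allocation mechanism of \cite{cgg} on frames of length $T_0$. Its short analysis is recalled here. Let $\alpha^*$ maximize the product of the reported frame utilities $u_k$, taking the maximizer of least norm. Let $\Pi_i$ be the maximum of $\prod_{k\neq i}u_k$. Give player $i$ the fraction $\prod_{k\neq i}u_k(\alpha^*)/\Pi_i$ of her bundles under $\alpha^*$.

Her true utility is the product of her true value for $\alpha^*$ and the reported values of the others, divided by $\Pi_i$. Honesty maximizes this, and the maximum is continuous in the frame. So the mechanism is admissible. Optimality gives $\sum_ku_k(\alpha)/u_k(\alpha^*)\leq N$ for every feasible $\alpha$. By the inequality of arithmetic and geometric means, each fraction is at least $(1-1/N)^{N-1}\geq1/e$.

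For finitely supported $P$, let $\psi(P)$ be the largest value of $\phi$ at the expected utilities of a map from profiles to actions. The function $\psi$ is concave and is at least $a\sigma$. At the empirical distribution of a frame it equals $\psi_T[k]$.

Apply an optimal map for $P$ to an i.i.d. frame. Each average utility has variance at most $d^2/T_0$. Concavity and uniform continuity of $\phi$ then give $\phi(U(P))\geq\psi(P)/e-o(1)$ as $T_0\to\infty$, uniformly in $P$. Fix $\rho'\in(\rho,1/e)$. For large $T_0$ and small $\delta$, \eqref{eq:emulate} implies:
\[ \phi(\overline u)\geq\rho'\sum_jw_j\avg{\psi(P_j(t))} \]
Each frame of length $T$ lies inside $2^j-T+1$ windows of length $2^j$. Since $\psi$ is concave and non-negative:
\[ \avg{\psi(P_j(t))}\geq\Big(1-\frac T{2^j}\Big)\frac Tn\sum_k\psi_T[k] \]
Part (a) follows because $T/2^j\leq n^{-1/20}$.
\end{IEEEproof}

\begin{IEEEproof}
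(Part b) For large $q$, choose $z\in\Gamma_q\cap[1/(2N),1/N]$. Then $z-a\geq1/(3N)$. Let all rates be independent, equal to $1$ with probability $1/N$ and to $z$ otherwise. Write $\overline v$ for their mean.

Sharing the channel among the users of rate $1$ gives each user mean utility at least $(1-1/e)/N$. So $\E\psi_T[k]\geq0.6/N$ for a large fixed $T$. A $(4/N)$-competitive manager must therefore satisfy $\E\phi(\overline u)\geq2.4/N^2-o(1)$.

Put $\gamma=1/(200N^2)$, and suppose the regret is below the stated bound with $c$ small, so that also $\epsilon\leq\gamma$. Fix user $i$ and condition on the other rates. Let $x^*$ be the supremum of her average channel share under constant reports. Let $\overline x_i$ be her expected average share under honest reports. At rate $v$, the menu utility $\omega$ lies between $x^*v$ and $x^*v+\gamma/2$. Theorem \ref{thm:converse}, with $r=N$ and accuracy $\gamma/2$, gives:
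\[ |\E\overline u_i-x^*\overline v|\leq\gamma \]

Now lower her rate $z$ to $a$. By the same theorem, honesty earns her at most $x^*[\overline v-(z-a)(1-1/N)]+\gamma$. By continuing to report $z$, she earns at least $x^*\overline v-\gamma-(z-a)\overline x_i$. The regret bound gives:
\[ x^*(1-1/N)\leq\overline x_i+9N\gamma \]
For $N\geq11$ one has $\overline v/(1-1/N)\leq2.1/N$. Hence:
\[ \E\overline u_i\leq(2.1/N)\,\overline x_i+20\gamma \]
Remove the conditioning. The expected shares sum to at most one, so:
\[ \E\phi(\overline u)\leq\frac1N\sum_i\E\overline u_i\leq\frac{2.2}{N^2} \]
This is a contradiction.
\end{IEEEproof}

On one channel, the manager of part (a) also protects a natural baseline. The optimality condition shows that $\alpha^*$ gives each user at least $1/N$ of her average rate. Thus on every sample path:
\[ \overline u_i\geq\tfrac1N(1-\tfrac1N)^{N-1}\avg{v_i}-\delta \]
Apart from $\delta$, this is her utility without a manager when every user transmits with probability $1/N$ and collisions are lost.

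\section{Conclusion}

This paper measures the incentive to lie to a causal game manager on arbitrary sample paths. For allocation with values in an interval, regret of order $1/\log^2n$ is necessary for a fixed benefit from linking rounds, and is sufficient to emulate every admissible lookahead manager. With quantized values and an anchor, the regret decays polynomially with an exponent of order $1/q$.

Several questions remain. For quantized values without an anchor, the bounds do not match, and it is not determined whether polynomial decay is possible. The constants depend on $a$, on the accuracy $\delta$, and on the emulated manager, and no attempt was made to optimize them or the running time. Finally, regret holds the reports of the other players fixed, so the results give approximate ex post equilibria and do not give dominant strategies against opponents who react to the manager's decisions.

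\end{document}
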